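# Degenerate Feedback Loops via a Convex Change of Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who is repeatedly shown the same item may come to like or dislike it ever more strongly. Jiang et al. (2019) modelled this effect by a stochastic recursion and proved that, under mild conditions, the user's interest tends to $+\infty$ or $-\infty$ almost surely. We give a simpler proof of their theorem under the same hypotheses. Existing arguments first show that the interest leaves every bounded interval, and then use martingale limit theory to show that it stops coming back. We instead measure the interest on a convex scale on which its drift is uniformly positive at every state. Divergence then follows by summing a geometric series. The same construction gives their weak degeneracy theorem, as well as an exponential bound on the probability of slow degeneration.

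## Introduction

Recommendations change the preferences that a recommender system is trying to learn. When each exposure tends to reinforce the user's current attitude, the result can be an echo chamber. Jiang et al. (2019) made this precise in two theorems. The first gives conditions under which the user's interest is unbounded (*weak degeneracy*). The second, their main theorem, gives conditions under which it diverges (*strong degeneracy*). The difficulty is that an outward drift is assumed only far from the origin. Elsewhere the mean drift may point inward, so a proof seems to require keeping track of exits from a central interval and returns to it.

In this paper, we show that this bookkeeping is unnecessary. An exponential scale turns a small chance of moving outward into a positive drift on the central interval. Continuing the scale along its tangent keeps the increments bounded and, by convexity, preserves the outward drift elsewhere. The resulting proof of strong degeneracy uses no stopping times and no martingale theorems, and it does not pass through weak degeneracy.

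## Related Work

Jiang et al. (2019) obtain from compactness a uniform chance of an outward step. They deduce weak degeneracy by considering runs of such steps in successive blocks of time. For strong degeneracy they combine this with the strong law for a stopped martingale, Azuma's inequality, a restart after each return, and the conditional Borel–Cantelli lemma. We keep their compactness step and prove it in full.

In the probability literature, such questions go back to Lamperti (1960). The shortest earlier route that we know uses a bounded test function and Doob's convergence theorem; see Denisov, Korshunov, and Wachtel (2012), who describe it as the standard approach. In the present setting one first proves unboundedness as above. One then checks that $\exp(-\lambda\max\{|\mu_t|,B\})$ is a supermartingale for suitable $\lambda$ and $B$, applies Doob's theorem, and uses unboundedness to identify the limit as zero. Unboundedness is also a separate input in Menshikov and Wade (2010, Theorem 2.1) and, recently, in Popov (2026, Section 6.2). These works cover the harder case of vanishing drift, which we do not treat.

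Our tools come from drift analysis. Passing from a drift bound to an exponential moment bound follows Hajek (1982). The telescoping sum that we use for weak degeneracy is the additive drift argument associated with He and Yao (2001). Exponential potentials for runs of successes, and potentials glued from two pieces, both appear in Kötzing (2024, Theorem 2.10 and Section 3.2). We claim none of these devices as new. Our contribution is to combine them in one convex scale that removes the two-stage structure of the earlier proofs.

## Model

We use the nonlinear stochastic model of Jiang et al. (2019). The user's interest in a fixed item starts at a deterministic $\mu_0\in\mathbb R$ and evolves by

$$\mu_{t+1}=\mu_t+f(\mu_t,\xi_t),$$

where $f:\mathbb R\times[0,1]\to\mathbb R$ is measurable and $\xi_0,\xi_1,\ldots$ are independent and uniform on $[0,1]$. For $\xi$ uniform on $[0,1]$, let

$$F(\mu,x)=\mathbb P\big(f(\mu,\xi)\le x\big),\qquad \bar f(\mu)=\mathbb E[f(\mu,\xi)],$$

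the latter wherever it is defined. We write $\mathbb E_t$ for expectation given $\xi_0,\ldots,\xi_{t-1}$. By independence, $\mathbb E_t[g(\mu_{t+1})]$ is computed by holding $\mu_t$ fixed and averaging over $\xi_t$.

## User Interest Dynamics – Degeneracy

The following are Theorems 1 and 2 of Jiang et al. (2019). All proofs are in the appendices.

**Theorem 1 (weak degeneracy).** *Let the function $F$ of two variables be continuous at every point $(\mu,0)$. Suppose that, for some $\mu_\circ\in\mathbb R$,*

1. *$F(\mu,0)<1$ whenever $\mu\ge\mu_\circ$;*
2. *$F(\mu,0)>0$ whenever $\mu\le\mu_\circ$.*

*Then $\limsup_{t\to\infty}|\mu_t|=\infty$ almost surely.*

**Theorem 2 (strong degeneracy).** *In addition to the hypotheses of Theorem 1, suppose that there are constants $c$ and $\epsilon>0$ such that*

1. *$|\mu_{t+1}-\mu_t|\le c$ almost surely for every $t$;*
2. *$\bar f(\mu)>\epsilon$ and $\bar f(-\mu)<-\epsilon$ for all sufficiently large $\mu$.*

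*Then, almost surely, $\mu_t\to+\infty$ or $\mu_t\to-\infty$.*

Translating the interest by $-\mu_\circ$ affects neither the hypotheses nor the conclusions. From now on we take $\mu_\circ=0$.

## Change of Scale – Drift at Every State

**Exponential Scale.** Both theorems rest on one estimate about a single step.

**Lemma 3 (unit drift).** *Under the hypotheses of Theorem 1, for every $B>0$ there is $b>1$ with the following property. If $u:[0,\infty)\to[1,\infty)$ is nondecreasing and $u(x)=b^x$ on $[0,B+1]$, then $Y_t=u(|\mu_t|)$ satisfies*

$$\mathbb E_t[Y_{t+1}]\ge Y_t+1\qquad\text{on }\{|\mu_t|\le B\}.$$

Intuitively, an outward step of probability $1/n$ that multiplies $Y_t$ by $2n$ is enough to double it in expectation. The other outcomes can be ignored because $u$ is positive.

**Two Continuations.** The lemma lets us choose $u$ beyond $B+1$. For Theorem 1 we continue it by a constant. Then $Y_t$ is bounded, so it cannot keep gaining one unit per step. For Theorem 2 we continue it by its tangent line. Then $Y_t$ has bounded increments and uniformly positive drift at all states, and the interval $[-B,B]$ plays no further role.

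**Comparison.** The table lists the ingredients of each proof of Theorem 2.

| Ingredient | Jiang et al. (2019) | Bounded test function | This paper |
|---|---|---|---|
| Uniform chance of an outward step | yes | yes | yes |
| One-step exponential estimate | within Azuma's inequality | yes | yes |
| Unboundedness proved first | yes | yes | no |
| Stopping times and restarts | yes | no | no |
| Martingale limit theorems | strong law, conditional Borel–Cantelli | Doob's convergence theorem | none |

Relative to the test function route, the single line (2) below replaces the argument with runs and blocks, and a geometric series replaces Doob's theorem.

## Conclusion

We proved both degeneracy theorems of Jiang et al. (2019) from a one-step estimate. On a suitable convex scale, the hypotheses near the origin and far from it yield the same drift inequality, and strong degeneracy follows directly. The argument also bounds the probability of slow degeneration at each finite time (Appendix B).

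The method has two limitations. The scale can be very steep, so the constants in Appendix B are far from sharp. Also, the proof of Theorem 2 uses both bounded increments and a drift bounded away from zero, so it does not replace the more general transience criteria discussed above.

## Appendix A: Proofs

*Proof of Lemma 3.* We claim that there is an integer $n\ge1$ such that

$$\mathbb P\Big(|x+f(x,\xi)|\ge|x|+\tfrac1n\Big)\ge\tfrac1n\qquad\text{for all }x\in[-B,B].\tag{1}$$

Otherwise, choose a point $x_n\in[-B,B]$ violating (1) for each $n$. Pass to a subsequence that converges to some $x$ and lies entirely in $[0,B]$ or entirely in $[-B,0]$.

- In the first case $F(x_n,1/n)>1-1/n$, so continuity gives $F(x,0)=1$ with $x\ge0$.
- In the second case $F(x_n,-1/n)<1/n$, so continuity gives $F(x,0)=0$ with $x\le0$.

Both contradict the hypotheses, which proves the claim.

Set $b=(2n)^n$. Since $u$ is nondecreasing and at least 1, (1) gives, on $\{|\mu_t|\le B\}$,

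$$\mathbb E_t[Y_{t+1}]\ \ge\ \tfrac1n\,u\big(|\mu_t|+\tfrac1n\big)\ =\ 2Y_t\ \ge\ Y_t+1.\tag{2}$$

∎

*Proof of Theorem 1.* Fix $B>0$ and apply Lemma 3 with $u(x)=b^{\min\{x,B+1\}}$. Let $A_t$ be the event that $|\mu_s|\le B$ for all $s\le t$. For every $T$,

$$\sum_{t<T}\mathbb P(A_t)\ \le\ \mathbb E\Big[\sum_{t<T}\mathbf 1_{A_t}\,(Y_{t+1}-Y_t)\Big]\ \le\ b^{B+1},$$

where the inner sum telescopes because the events $A_t$ decrease. Hence $\mathbb P(A_t)\to0$, that is, $\mathbb P(\sup_t|\mu_t|\le B)=0$. Taking the union over positive integers $B$ finishes the proof. ∎

*Proof of Theorem 2.* Choose $B>0$ such that $\bar f(\mu)>\epsilon$ and $\bar f(-\mu)<-\epsilon$ for all $\mu>B$, and take $b$ from Lemma 3. Let $u(x)=b^x$ on $[0,B+1]$, continued beyond $B+1$ by its tangent line. Then $u$ is convex and differentiable, with

$$0<\log b\le u'\le L:=b^{B+1}\log b.$$

Put $Y_t=u(|\mu_t|)$ and $D_t=Y_{t+1}-Y_t$. Almost surely $|D_t|\le C:=Lc$.

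On $\{|\mu_t|\le B\}$, Lemma 3 gives $\mathbb E_t[D_t]\ge1$. On $\{|\mu_t|>B\}$ we have $\mathbb E_t|\mu_{t+1}|\ge|\mu_t+\bar f(\mu_t)|\ge|\mu_t|+\epsilon$. Since $u$ lies above its tangents, on this event

$$\mathbb E_t[D_t]\ \ge\ u'(|\mu_t|)\,\mathbb E_t\big[|\mu_{t+1}|-|\mu_t|\big]\ \ge\ \epsilon\log b.$$

In both cases, therefore,

$$\mathbb E_t[D_t]\ge\gamma:=\min\{1,\epsilon\log b\}>0.$$

In particular $\gamma\le C$. Set $\lambda=\gamma/(2C^2)$, so that $|\lambda D_t|\le1$. The inequality $e^{-z}\le1-z+z^2$, valid for $|z|\le1$, gives

$$\mathbb E_t\big[e^{-\lambda D_t}\big]\le1-\lambda\gamma+\lambda^2C^2=1-\lambda\gamma/2\le e^{-\lambda\gamma/2}.$$

By induction on $t$,

$$\mathbb E\big[e^{-\lambda(Y_t-Y_0)}\big]\le e^{-\lambda\gamma t/2}.\tag{3}$$

Thus $\sum_t e^{-\lambda(Y_t-Y_0)}$ has finite expectation, so its terms tend to zero almost surely. This means that $Y_t\to\infty$, and hence $|\mu_t|\to\infty$. A step of size at most $c$ cannot change the sign of $\mu_t$ when $|\mu_t|>c$, so the sign is eventually constant. ∎

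## Appendix B: Degeneracy Speed Analysis

Jiang et al. (2019) measure the speed of degeneration by $|\mu_t-\mu_0|/t$. That uniformly positive drift leads to positive asymptotic speed is well known (see Menshikov and Wade 2010). Inequality (3) gives a finite-time version.

**Corollary 4 (linear speed).** *Under the hypotheses of Theorem 2, there are $v,\kappa>0$ such that*

$$\mathbb P\big(|\mu_t-\mu_0|\le vt\big)\le e^{-\kappa t}\qquad\text{for all }t\ge0.$$

*Proof.* With the notation of the previous proof, take $v=\gamma/(4L)$ and $\kappa=\lambda\gamma/4$. Since $Y_t-Y_0\le L|\mu_t-\mu_0|$, Markov's inequality and (3) give

$$\mathbb P\big(|\mu_t-\mu_0|\le vt\big)\le\mathbb P\big(Y_t-Y_0\le\gamma t/4\big)\le e^{\lambda\gamma t/4}\,e^{-\lambda\gamma t/2}=e^{-\kappa t}.$$

∎
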